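# Subgradient Estimates for Saddle-Point Problems without Optimal Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the rate estimates of Nedić and Ozdaglar for the averaged subgradient method with a constant stepsize. Their bounds on constraint violation and primal cost were derived from strong duality, the saddle-point theorem, and a bound on the optimal multipliers. We give a short proof that needs none of these. It uses one telescoping sum, which also gives their estimates for general saddle-point problems, and one convex combination with a Slater vector. We also resolve a discrepancy in their violation bound, whose error level is stated as $\alpha L^2/(2r)$ but derived as $\alpha L^2/r$. A two-dimensional example shows that the stated level is false and that the derived level, which we prove, is best possible.

**Keywords:** saddle-point problems, primal-dual subgradient methods, averaging, Slater condition, constraint violation.

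## 1 Introduction

This paper concerns the projected subgradient method for a convex-concave function $\mathcal L(x,\mu)$, which descends in $x$ and ascends in $\mu$. The principal case is the Lagrangian

$$\mathcal L(x,\mu)=f(x)+\mu'g(x)$$

of a convex program. There, one wants to know how far the average of the first $k$ primal iterates is from being feasible and optimal.

The method goes back to Arrow, Hurwicz, and Uzawa [1], and the averaging to Nemirovski and Yudin [7]. Nedić and Ozdaglar [6] obtained two main results for a constant stepsize. The first, [6, Proposition 1], estimates the saddle value of a general convex-concave function. The second, [6, Proposition 2], builds on the first and bounds the constraint violation and the primal cost under the Slater condition.

The first result has a well-known short proof. The classical distance recursion for subgradient steps (see Polyak [9]) gives the regret bound of Zinkevich [14] for each variable. The two bounds are then combined as in Freund and Schapire [4]; see Orabona [8, Chapters 2 and 15].

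For the second result, the shortest route we know evaluates the resulting inequality at a multiplier pointing along the violation. It then bounds the cost from below in three steps:

1. Obtain an optimal multiplier $\mu^*$ from the strong duality theorem.
2. Bound $\|\mu^*\|$ using the Slater vector.
3. Apply the Cauchy–Schwarz inequality to $f(x)+(\mu^*)'g(x)\ge f^*$.

Conversion lemmas based on $\mu^*$ appear in Beck [2, Chapter 3] and Xu [11, Lemma 2.4]. The analyses of related methods by Yu and Neely [12] and Metel and Takeda [5] also rely on $\mu^*$.

Our simplification is to replace all three steps by a single convex combination. No optimal multiplier appears, so the separation theorem behind strong duality is no longer needed. The same combination is familiar from exact penalties and error bounds; see Zangwill [13], Robinson [10], and especially Bertsekas [3]. What we add is the observation that it supplies everything for which [6] uses duality, with no loss in the constants. We also prove the first result in full. For that result our argument is the standard one, and we claim only a more compact arrangement.

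One constant in [6] needs correction. The statement of its Proposition 2(a) has the term $\alpha L^2/(2r)$, while the last line of its proof has $\alpha L^2/r$. We prove the latter bound, with its first term halved, and show that no smaller multiple of $\alpha L^2/r$ is valid. We know of no earlier example showing this.

Section 2 fixes the notation, and Section 3 treats general saddle points. Section 4 gives the inequality that replaces duality. Section 5 proves the primal estimates and presents the example. Section 6 concludes.

## 2 Preliminaries

We first collect the notation and the elementary facts on which the proofs rest.

### 2.1 Notation and Terminology

The inner product is $x'y$ and the Euclidean norm is $\|x\|$. Vector inequalities and the positive part $y^+$ are taken componentwise. A vector $s$ is a subgradient of a convex function $F$ at $y$ if $F(x)\ge F(y)+s'(x-y)$ throughout the domain of $F$. For a concave function the inequality is reversed.

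The projection $\mathcal P_C$ on a nonempty closed convex set $C$ satisfies

$$\|\mathcal P_C[y]-z\|\le\|y-z\|\qquad\text{for all } y \text{ and all } z\in C. \tag{1}$$

Apart from the definitions, the proofs of the estimates use only Eq. (1) and Jensen's inequality for finite averages.

### 2.2 Saddle-Point Problem

Let $X\subseteq\mathbb R^n$ and $M\subseteq\mathbb R^m$ be nonempty, closed, and convex. Let $\mathcal L:X\times M\to\mathbb R$ be convex in $x$ and concave in $\mu$, with subgradients $\mathcal L_x$ and $\mathcal L_\mu$ in the respective variables. A pair $(x^*,\mu^*)\in X\times M$ is a *saddle point*, with value $\mathcal L^*=\mathcal L(x^*,\mu^*)$, if

$$\mathcal L(x^*,\mu)\le\mathcal L^*\le\mathcal L(x,\mu^*)\qquad\text{for all }x\in X,\ \mu\in M. \tag{2}$$

## 3 Subgradient Algorithm for Saddle Points

Starting from $x_0\in X$ and $\mu_0\in M$, the method with stepsize $\alpha>0$ sets

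$$x_{i+1}=\mathcal P_X[x_i-\alpha\mathcal L_x(x_i,\mu_i)],\qquad \mu_{i+1}=\mathcal P_M[\mu_i+\alpha\mathcal L_\mu(x_i,\mu_i)]. \tag{3}$$

As in [6], any choice of subgradients is allowed, subject to the following condition.

**Assumption 1** *(Bounded Subgradients)* For some $L>0$, we have $\|\mathcal L_x(x_i,\mu_i)\|\le L$ and $\|\mathcal L_\mu(x_i,\mu_i)\|\le L$ for all $i\ge0$.

For $k\ge1$, define three averages and an error function:

$$\hat x_k=\frac1k\sum_{i=0}^{k-1}x_i,\qquad \hat\mu_k=\frac1k\sum_{i=0}^{k-1}\mu_i,\qquad V_k=\frac1k\sum_{i=0}^{k-1}\mathcal L(x_i,\mu_i),\qquad \epsilon_k(y)=\frac{\|y\|^2}{2\alpha k}+\frac{\alpha L^2}{2}.$$

### 3.1 Basic Relation

The recursion (3) enters the estimates only through the next lemma. It is the regret bound for the two variables, stated in [6, Lemma 2], and we give its classical proof.

**Lemma 1** *(Two-Sided Bound)* Under Assumption 1, for all $x\in X$, $\mu\in M$, and $k\ge1$,

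$$\mathcal L(\hat x_k,\mu)-\epsilon_k(\mu_0-\mu)\ \le\ V_k\ \le\ \mathcal L(x,\hat\mu_k)+\epsilon_k(x_0-x). \tag{4}$$

**Proof.** Use Eq. (1), expand the square, and apply the subgradient inequality:

$$\begin{aligned}\|x_{i+1}-x\|^2&\le\|x_i-x-\alpha\mathcal L_x(x_i,\mu_i)\|^2\\&\le\|x_i-x\|^2-2\alpha\big(\mathcal L(x_i,\mu_i)-\mathcal L(x,\mu_i)\big)+\alpha^2L^2.\end{aligned}$$

Sum over $i=0,\dots,k-1$, drop $\|x_k-x\|^2\ge0$, and divide by $2\alpha k$. With concavity in $\mu$, this gives

$$V_k-\epsilon_k(x_0-x)\le\frac1k\sum_{i=0}^{k-1}\mathcal L(x,\mu_i)\le\mathcal L(x,\hat\mu_k).$$

The left inequality in Eq. (4) is the same statement for $-\mathcal L$ with the two variables exchanged. ■

### 3.2 Approximate Saddle Points

Two substitutions now give [6, Proposition 1].

**Proposition 1** Let Assumption 1 hold, and let $(x^*,\mu^*)$ be a saddle point. Then, for all $k\ge1$:

(a) The averaged values satisfy

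$$-\frac{\|\mu_0-\mu^*\|^2}{2\alpha k}-\frac{\alpha L^2}{2}\le V_k-\mathcal L^*\le\frac{\|x_0-x^*\|^2}{2\alpha k}+\frac{\alpha L^2}{2}.$$

(b) The averaged iterates satisfy

$$-\frac{\|\mu_0-\mu^*\|^2+\|x_0-\hat x_k\|^2}{2\alpha k}-\alpha L^2\le\mathcal L(\hat x_k,\hat\mu_k)-\mathcal L^*\le\frac{\|x_0-x^*\|^2+\|\mu_0-\hat\mu_k\|^2}{2\alpha k}+\alpha L^2.$$

**Proof.** Take $(x,\mu)=(x^*,\hat\mu_k)$ and then $(x,\mu)=(\hat x_k,\mu^*)$ in Eq. (4). By Eq. (2),

$$\mathcal L(\hat x_k,\hat\mu_k)-\epsilon_k(\mu_0-\hat\mu_k)\le V_k\le\mathcal L^*+\epsilon_k(x_0-x^*),$$

$$\mathcal L^*-\epsilon_k(\mu_0-\mu^*)\le V_k\le\mathcal L(\hat x_k,\hat\mu_k)+\epsilon_k(x_0-\hat x_k).$$

The comparisons of $V_k$ with $\mathcal L^*$ are part (a). Comparing the two ends of each line gives part (b). ■

## 4 Convex Programs under the Slater Condition

We now turn to constrained minimization and prove the inequality that takes the place of duality theory.

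### 4.1 Primal Problem

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex, and put $g=(g_1,\dots,g_m)'$. The primal problem is

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0,\ x\in X. \tag{5}$$

Its optimal value is $f^*$, and its Lagrangian is $\mathcal L(x,\mu)=f(x)+\mu'g(x)$ for $\mu\ge0$.

**Assumption 2** *(Slater Condition)* There is a vector $\bar x\in X$ with $\gamma:=\min_j\{-g_j(\bar x)\}>0$.

Assumption 2 of [6] reads $\bar x\in\mathbb R^n$, but the multiplier bound used there also requires $\bar x\in X$.

Fix a real number $\tilde q\le f^*$, and set

$$B=\frac{f(\bar x)-\tilde q}{\gamma}\ \ge0.$$

In [6], $\tilde q$ is a finite dual value $\inf_{x\in X}\mathcal L(x,\tilde\mu)$ with $\tilde\mu\ge0$. Such a value is at most $f^*$, because $\mathcal L(x,\tilde\mu)\le f(x)$ at every feasible $x$.

### 4.2 Lower Bound on the Primal Cost

Moving a point toward $\bar x$ makes it feasible, and this limits how far its cost can lie below $f^*$ (cf. [3], [10], [13]).

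**Lemma 2** *(Slater Inequality)* Under Assumption 2, every $x\in X$ satisfies

$$f(x)\ge f^*-B\|g(x)^+\|.$$

**Proof.** Let $v=\|g(x)^+\|$ and $y=(\gamma x+v\bar x)/(\gamma+v)\in X$. Since $g_j(x)\le v$ and $g_j(\bar x)\le-\gamma$, convexity gives $g_j(y)\le0$ for every $j$. Hence

$$(\gamma+v)f^*\le(\gamma+v)f(y)\le\gamma f(x)+vf(\bar x),$$

so $f^*-f(x)\le v\,(f(\bar x)-f^*)/\gamma\le Bv$. ■

## 5 Primal-Dual Subgradient Method

Fix $r>0$. The primal-dual method of [6] is the recursion (3) for the Lagrangian of problem (5), with $M$ equal to

$$D=\{\mu\ge0\mid\|\mu\|\le B+r\}.$$

We allow any $x_0\in X$ and $\mu_0\ge0$. The proof of Lemma 1 applies unchanged when $\mu_0\notin D$, because the Lagrangian is convex-concave on all of $X\times\mathbb R^m_+$ and Eq. (1) places no restriction on $y$.

### 5.1 Approximate Primal Solutions

The next proposition is [6, Proposition 2], with the error level in part (a) corrected as described in the introduction.

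**Proposition 2** Let Assumptions 1 and 2 hold for the primal-dual method, and let $x^*$ solve problem (5). Then, for all $k\ge1$:

(a) The constraint violation satisfies

$$\|g(\hat x_k)^+\|\le\frac{\|\mu_0\|^2+(B+r)^2}{2k\alpha r}+\frac{\|x_0-x^*\|^2}{2k\alpha r}+\frac{\alpha L^2}{r}.$$

(b) The cost is bounded above by

$$f(\hat x_k)\le f^*+\frac{\|\mu_0\|^2+\|x_0-x^*\|^2}{2k\alpha}+\alpha L^2.$$

(c) The cost is bounded below by

$$f(\hat x_k)\ge f^*-B\|g(\hat x_k)^+\|.$$

**Proof.** Part (c) is Lemma 2 at $x=\hat x_k$.

Since $x^*$ is feasible, $\mathcal L(x^*,\hat\mu_k)\le f^*$. Thus Eq. (4) with $x=x^*$ gives

$$f(\hat x_k)-f^*+\mu'g(\hat x_k)\le\frac{\|\mu_0-\mu\|^2+\|x_0-x^*\|^2}{2k\alpha}+\alpha L^2\qquad\text{for all }\mu\in D. \tag{6}$$

Part (b) is the case $\mu=0$.

For part (a), we may assume that $v=\|g(\hat x_k)^+\|>0$. Take $\mu=(B+r)\,g(\hat x_k)^+/v\in D$. The left side of Eq. (6) becomes $f(\hat x_k)-f^*+(B+r)v$, which is at least $rv$ by part (c). On the right side, $\|\mu_0-\mu\|^2\le\|\mu_0\|^2+(B+r)^2$ because $\mu_0'\mu\ge0$. Dividing by $r$ completes the proof. ■

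Parts (b) and (c) are exactly the bounds of [6]. The proof of part (a) in [6] assumes $\mu_0\in D$. In that case our first term is at most $(B+r)^2/(k\alpha r)$, which is half of the corresponding term there.

The argument requires only that the projection set be closed and convex and lie between $D$ and $\mathbb R^m_+$. It therefore also covers the box proposed in [6] for distributed computation.

### 5.2 Sharpness of the Error Level

The proofs of the main estimates are now complete. The following example shows that the term $\alpha L^2/r$ cannot be replaced by $\alpha L^2/(2r)$.

**Proposition 3** For every $c<1$, there is a problem with $n=m=2$ and a run of the primal-dual method with $\mu_0\in D$ such that the hypotheses of Proposition 2 hold, and $\|g(\hat x_k)^+\|$ takes the same value, greater than $c\,\alpha L^2/r$, for every even $k\ge2$.

**Proof.** Let $u=(1,1)'$ and $w=(1,-1)'$. For $a\in(0,1)$, put $h=1-a^2/2$ and $t=2h/a$. Take $X=\mathbb R^2$, $g(x)=x$, and

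$$f(x)=\max\big\{0,\ (1+h)(|w'x|-2)-t(u'x-2a)\big\}.$$

The function $f$ is convex and nonnegative. Let $\gamma=(1-h)/t>0$ and $\bar x=-\gamma u$. At $\bar x$, the second entry of the maximum equals $-2(1+h)+2(1-h)+4h=0$. Thus $\bar x$ is both a Slater vector and an optimal solution. Taking $\tilde q=\inf_x\mathcal L(x,0)=0$ gives $B=0$.

Let $\alpha=2$ and $r=\sqrt{2(t^2+h^2)}$. We claim that

$$x_i=au+(-1)^iw,\qquad\mu_i=tu-(-1)^ihw$$

is a run of the method. Each $\mu_i$ lies in $D$, since $t>h>0$ and $\|\mu_i\|=r$.

For the primal step, both entries of the maximum vanish at $x_i$, so $(-1)^i(1+h)w-tu$ is a subgradient of $f$ there. Adding $\mu_i$ gives $\mathcal L_x(x_i,\mu_i)=(-1)^iw$, and $x_i-2(-1)^iw=x_{i+1}$.

For the dual step, $\mathcal L_\mu(x_i,\mu_i)=x_i$. The identity $t+2a=(2-h)t/h$ gives

$$\mu_i+2x_i=(t+2a)u+(-1)^i(2-h)w=\frac{2-h}{h}\,\mu_{i+1}.$$

Since $(2-h)/h>1$, the projection of this vector on the ball of radius $r$ is $\mu_{i+1}$. That point lies in $D$, so it is also the projection on $D$. This proves the claim.

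Assumption 1 holds with $L^2=\|x_i\|^2=2(1+a^2)$. For even $k$ we have $\hat x_k=au$. Using $r\ge\sqrt2\,t$, we obtain

$$\frac{\|g(\hat x_k)^+\|}{\alpha L^2/r}=\frac{\sqrt2\,a\,r}{4(1+a^2)}\ge\frac{at}{2(1+a^2)}=\frac{1-a^2/2}{1+a^2}.$$

The right side exceeds $c$ when $a$ is small enough. ■

For example, with $a=1/2$, $x^*=\bar x$, and $k=100$, the violation is $1/\sqrt2>0.70$. The bound printed in [6, Proposition 2(a)] is below $0.55$.

### 5.3 Choice of the Set $D$

Proposition 3 of [6] is obtained by minimizing the printed bound over $r$, so its derivation is affected by the correction. Its estimate can be recovered with a different radius. Fix $k$ and take

$$r=\sqrt{B^2+\tfrac12\|x_0-x^*\|^2+k\alpha^2L^2}.$$

Suppose, as in [6], that $\mu_0\in D$ and that $L$ bounds the subgradients of the resulting run. Then Proposition 2(a) gives

$$\|g(\hat x_k)^+\|\le\frac{(B+r)^2+r^2-B^2}{k\alpha r}=\frac{2(B+r)}{k\alpha}\le\frac{4B+\sqrt2\,\|x_0-x^*\|}{k\alpha}+\frac{2L}{\sqrt k}.$$

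The estimate in [6, Eq. (34)] has the same last term, with $8$ and $2$ in place of $4$ and $\sqrt2$.

## 6 Conclusions

Both main results of Nedić and Ozdaglar follow by substitution from two elementary inequalities. Lemma 1 contains all that is needed about the algorithm, and Lemma 2 all that is needed about the Slater condition. The primal estimates therefore do not depend on strong duality or on the existence or size of an optimal multiplier. The error level $\alpha L^2/r$ that this proof gives for the constraint violation has the best possible constant.
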